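# Generating SSD-efficient portfolios under unequal state probabilities: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order stochastic dominance (SSD) screens portfolios without requiring a utility function. For $n$ states with positive rational probabilities and a polytope of feasible portfolios, Liesiö, Kallio and Argyris (2023) showed that every SSD-efficient portfolio solves a linear program with $n$ weights and $n$ probability levels consistent with its return distribution. They also showed that if such a program has an optimal solution, then it has an efficient one. We give a short, self-contained proof of this theorem that holds for arbitrary positive probabilities. The proof reads the program as a weighted sum of $2n$ linear objectives on its own feasible set, so that consistency of the levels follows from positivity of the weights. It uses only the subgradient inequality, one application of Farkas' lemma, and compactness.

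*Keywords:* Portfolio decision analysis; Stochastic dominance; Multi-objective linear programming; Conditional Value-at-Risk

## 1. Introduction

A decision maker who divides resources among risky assets can often confirm that she is risk-averse, but can seldom specify her utility function. Decision support can then be based on the portfolios that are efficient in the sense of second-order stochastic dominance (SSD). This raises two questions: (i) can every efficient portfolio be reached by solving a tractable optimization problem, and (ii) does solving that problem lead to efficient portfolios?

For equally likely states, Roman, Darby-Dowman, & Mitra (2006) identify the efficient portfolios with the Pareto optimal solutions of a multi-objective linear program. Liesiö, Kallio, & Argyris (2023) treat unequal probabilities. Their Theorem 2, which they present as their main result, answers both questions when the feasible portfolios form a polytope and the probabilities are rational. It uses a linear program with one weight and one probability level per state. The delicate requirement is that the levels be *consistent*: one level must fall in each of the $n$ intervals into which the portfolio's ordered states divide $(0,1]$. The authors remark that rationality is assumed only to simplify the proof.

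Three other lines of work are closely related. First, Ogryczak & Ruszczyński (2002) show that the integrated distribution function and the absolute Lorenz curve are convex conjugates. This is linked to the formula of Rockafellar & Uryasev (2000) for Conditional Value-at-Risk (CVaR). Second, Dentcheva & Ruszczyński (2003) reduce dominance over a discrete benchmark to finitely many constraints, and Dentcheva & Ruszczyński (2006) identify the multipliers of Lorenz-curve constraints with rank-dependent utility functions. Third, linear programming tests of efficiency are given by Kopa & Chovanec (2008), who use CVaR, and by Kopa & Post (2015), who allow unequal probabilities. These results are concerned with representing or testing dominance, rather than with producing $n$ consistent levels.

This paper proves the theorem of Liesiö et al. (2023) for all positive probabilities without relying on any of these results. The idea is to evaluate the $k$th term of the objective function at *both ends* of the $k$th interval. One chain of inequalities shows that an efficient portfolio is Pareto optimal for the resulting $2n$ objectives. Positive weights on the two ends of an interval then amount to a single level inside it.

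This use of the $2n$ endpoint objectives is our contribution. The basic inequality of Section 3.1 is the conjugacy inequality of Ogryczak & Ruszczyński (2002), and the step from Pareto optimality to positive weights is the classical duality argument (Isermann, 1974). Both are derived here in full. Finding an efficient dominating portfolio by a second optimization is also a standard device (see, e.g., Kopa & Chovanec, 2008).

The only earlier proof we know of is that of Liesiö et al. (2023). Its details are in an online supplement that we did not have access to, so our comparison with it rests on the hypotheses and the proof outline in their article.

Section 2 sets up the model. Section 3 presents the theorem and compares the argument with other routes. Section 4 marks the limits of the result with two examples, and Section 5 concludes. The complete proof consists of Section 3.1 and Appendix A.

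## 2. Portfolios and second-order dominance

There are $m$ assets and $n$ states, the latter indexed by $N=\{1,\dots,n\}$. The state probabilities $p=(p_1,\dots,p_n)^T$ are positive real numbers that sum to one. The matrix $r\in\mathbb R^{n\times m}$ contains the asset returns, and $e=(1,\dots,1)^T$. The feasible portfolios form a non-empty bounded set

$$\Lambda=\{\lambda\in\mathbb R^m \mid A\lambda\le b\}.$$

This covers every convex feasible set in the model of Liesiö et al. (2023), since a non-empty convex set of binary vectors is a single point.

The return $R^\lambda$ of portfolio $\lambda$ takes the value $r_i^\lambda=(r\lambda)_i$ in state $i$. Its integrated distribution function is

$$F_\lambda(t)=\int_{-\infty}^t \mathbb P(R^\lambda\le y)\,dy=\sum_{i\in N}p_i\max\{t-r_i^\lambda,0\}. \tag{1}$$

This function is convex and piecewise linear. Its subgradients at $t$ are the numbers between its left and right slopes:

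$$\partial F_\lambda(t)=\big[\,\mathbb P(R^\lambda<t),\ \mathbb P(R^\lambda\le t)\,\big]. \tag{2}$$

**Definition 1.** Portfolio $\tau$ *weakly dominates* $\lambda$ if $F_\tau(t)\le F_\lambda(t)$ for all $t\in\mathbb R$. Portfolio $\lambda\in\Lambda$ is *SSD-efficient* if every $\tau\in\Lambda$ that weakly dominates it satisfies $F_\tau=F_\lambda$.

## 3. Generation of the SSD-efficient portfolios

For weights $\alpha\in\mathbb R^n$ and levels $Q\in\mathbb R^n$, problem (13) of Liesiö et al. (2023) is the linear program

$$\max_{(\tau,z,\beta)\in\Omega}\ \sum_{k\in N}\alpha_k\big[Q_k\beta_k-p^Tz_k\big]. \tag{3}$$

Here $\beta\in\mathbb R^n$, $z=(z_1,\dots,z_n)\in\mathbb R^{n\times n}$, and the feasible set is the polyhedron

$$\Omega=\{(\tau,z,\beta)\mid \tau\in\Lambda,\ \ z_k\ge \beta_ke-r\tau,\ \ z_k\ge0\ \ \forall\,k\in N\}.$$

A portfolio is called optimal if it is the first component of an optimal solution.

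We say that a permutation $\sigma$ of $N$ *sorts* $\lambda$ if $r^\lambda_{\sigma(1)}\le\dots\le r^\lambda_{\sigma(n)}$. Given such a permutation, write

$$x_k=r^\lambda_{\sigma(k)},\qquad P_0=0,\qquad P_k=\sum_{i=1}^kp_{\sigma(i)}.$$

**Definition 2** (Liesiö et al., 2023)**.** The levels $Q$ are *consistent* with $\lambda$ if, for some permutation that sorts $\lambda$, the bounds $P_{k-1}<Q_k\le P_k$ hold for all $k\in N$.

These bounds cannot be met if some state has probability zero. Positive probabilities are therefore implicit in the original theorem as well.

### 3.1. Feasible solutions as families of lines

For fixed $\tau$ and $\beta$, the componentwise smallest feasible $z$ has entries $z_{ik}=\max\{\beta_k-r_i^\tau,0\}$. Denote the resulting point of $\Omega$ by $\omega(\tau,\beta)$. By (1),

$$p^Tz_k\ge F_\tau(\beta_k)\ \text{ on }\Omega,\quad\text{with equality at }\omega(\tau,\beta). \tag{4}$$

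To each $\omega=(\tau,z,\beta)\in\Omega$ we attach the $n$ lines

$$\ell_k^\omega(q)=q\beta_k-p^Tz_k,\qquad k\in N.$$

The expression $\ell_k^\omega(q)$ is affine in $q$ and linear in $\omega$, and the objective function of (3) is $\sum_k\alpha_k\ell_k^\omega(Q_k)$. Combining (4) with the subgradient inequality $F_\tau(\beta_k)\ge F_\tau(t)+q(\beta_k-t)$ gives

$$\ell_k^\omega(q)\ \le\ qt-F_\tau(t)\qquad\text{for all } k\in N,\ t\in\mathbb R,\ q\in\partial F_\tau(t). \tag{5}$$

### 3.2. Weights and levels for an efficient portfolio

Fix a portfolio $\lambda$ and a permutation that sorts it, and consider the $2n$-objective linear program

$$\operatorname*{v-max}_{\omega\in\Omega}\ \Big(\ell_k^\omega(P_{k-1}),\ \ell_k^\omega(P_k)\Big)_{k\in N}. \tag{6}$$

Geometrically, (5) says that the lines of a feasible solution lie below the absolute Lorenz curve of its portfolio. The lines of $\omega^*=\omega(\lambda,x)$ run along the $n$ edges of the curve of $\lambda$. If feasible lines are at least as high at both ends of every edge, then their portfolio weakly dominates $\lambda$. This picture suggests the following lemma, although its proof needs only (2), (4) and (5).

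**Lemma 1.** *Let $\lambda$ be SSD-efficient and let $\sigma$ be any permutation that sorts it. Then $\omega^*=\omega(\lambda,x)$ is Pareto optimal for (6). That is, if $\omega\in\Omega$ is at least as good as $\omega^*$ in all $2n$ objectives, then it has the same value in each of them.*

Every positively weighted sum of the objectives of (6) is an instance of (3) with consistent levels. This leads to the main result.

**Theorem 1.** *Let $\Lambda$ be a non-empty polytope and let the state probabilities be positive.*

*(i) If $\lambda\in\Lambda$ is SSD-efficient, then $\lambda$ is optimal for (3) for some strictly positive weights $\alpha$ and some levels $Q$ consistent with $\lambda$. Moreover, for any permutation that sorts $\lambda$, these parameters can be chosen so that $P_{k-1}<Q_k<P_k$ for all $k\in N$.*

*(ii) If $\lambda\in\Lambda$ is optimal for (3) with non-negative weights $\alpha$ and arbitrary levels $Q$, then some SSD-efficient portfolio $\lambda'$ that weakly dominates $\lambda$ is also optimal. In particular, either $\lambda$ is SSD-efficient or there is an alternative optimal portfolio that is.*

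Theorem 1 contains Theorem 2 of Liesiö et al. (2023), whether the weights there are read as positive or as non-negative. It drops rationality in both parts and consistency in part (ii).

The proofs are in Appendix A. For part (i), Farkas' lemma turns Lemma 1 into positive weights on $P_{k-1}$ and $P_k$. Their sum is $\alpha_k$, and the corresponding weighted average of the two endpoints is $Q_k$. For part (ii), replacing a portfolio by one that weakly dominates it, while keeping $\beta$, cannot decrease the objective.

### 3.3. Comparison with other routes

The outline given by Liesiö et al. (2023) works with rational probabilities. It determines the optimal $\beta_k$ through two-dimensional linear programs over a polyhedron bounded by the graph of $F_\lambda$, and identifies the resulting objective terms with CVaR measures. The present proof needs none of these steps.

A proof of part (i) could also be assembled from the literature in four steps:

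1. Translate SSD into dominance of Lorenz curves.
2. Choose a grid that contains the breakpoints of all portfolios' curves. This could be the multiples of $1/D$ for a common denominator $D$ of the probabilities, or the up to $2^n-1$ sums of probabilities.
3. Represent each grid value by a linear program, and obtain positive weights for this enlarged problem.
4. Merge the grid points into $n$ consistent levels by a convexity argument.

Of these steps, only the derivation of positive weights remains in our proof. No grid is needed because the two objectives of an interval share the variables $(\beta_k,z_k)$. They are thus values of one affine function, and the two endpoint inequalities control the whole interval. For the same reason, no merging estimate is needed: the weighted sum of (6) is already problem (3). Tied returns require no separate treatment.

## 4. Limits of the result in two-state problems

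Both examples use a consequence of (4) and (5). For a fixed portfolio $\tau$, the largest value of the $k$th bracket in (3) is $Q_kt-F_\tau(t)$, where $t$ is any point with $Q_k\in\partial F_\tau(t)$.

### 4.1. An optimal portfolio that is not efficient

Let $p=(1/3,2/3)^T$, and let the feasible return vectors be $(1+s,1)$ for $s\in[0,1]$. Take $\alpha=(1,1)$ and $Q=(1/6,1/2)$. These levels are consistent with the portfolio $s=0$ under the identity permutation.

Every portfolio $\tau$ has $F_\tau(1)=0$ and $[0,2/3]\subseteq\partial F_\tau(1)$. Hence every portfolio attains the same value $Q_1+Q_2$ and is optimal. Yet $s=0$ is not efficient, as $s=1$ strictly dominates it. The alternative in part (ii) therefore cannot be removed.

### 4.2. A convex feasible set that is not a polytope

Let $p=(1/2,1/2)^T$, let $r$ be the identity matrix, and replace $\Lambda$ by the closed unit disc centred at $(1,5)$. The portfolio $\lambda=(2,5)$ is efficient, because it is the only one with $F_\lambda(2)=0$. For consistent levels, the best objective value of a portfolio $\tau$ is

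$$\big(\alpha_1Q_1+\tfrac12\alpha_2\big)\tau_1+\alpha_2\big(Q_2-\tfrac12\big)\tau_2 .$$

With positive weights the coefficient of $\tau_2$ is positive, so the maximum over the disc is not attained at $\lambda$. Part (i) thus depends on the constraints being linear, which the proof uses only through Farkas' lemma.

## 5. Implications and conclusions

For a polytope of portfolios and finitely many states with positive probabilities, the theorem of Liesiö et al. (2023) follows from reading problem (3) as a weighted sum of $2n$ endpoint objectives. The proof also confirms their remark that rational probabilities are unnecessary.

The argument is constructive. Given an efficient portfolio, suitable weights and levels are obtained from the dual multipliers of a single linear program. This program has the variables of (3) and $2n$ additional constraints, whatever the probabilities are.

Problem (6) depends on the ordering of the states under the given portfolio, so it does not describe the whole efficient frontier at once. Whether a similar endpoint argument is useful for third-order dominance is a question for further research.

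## Appendix A. Proofs

We use the affine form of Farkas' lemma (Schrijver, 1986, Chapter 7), stated as follows.

> Let $\Omega$ be a polyhedron and let $f,h_1,\dots,h_J$ be affine functions. Suppose that the set $\{\omega\in\Omega\mid h_j(\omega)\ge0\ \forall j\}$ is non-empty and that $f\le0$ on it. Then there are $\mu_1,\dots,\mu_J\ge0$ such that $f+\sum_j\mu_jh_j\le0$ on $\Omega$.

**Proof of Lemma 1.** The intervals $I_k=[P_{k-1},P_k]$ cover $[0,1]$. Since $\sigma$ sorts $\lambda$, we have $\mathbb P(R^\lambda<x_k)\le P_{k-1}$ and $P_k\le\mathbb P(R^\lambda\le x_k)$. Hence (2) and (4) give

$$I_k\subseteq\partial F_\lambda(x_k),\qquad \ell_k^{\omega^*}(q)=qx_k-F_\lambda(x_k). \tag{A.1}$$

Let $\omega=(\tau,z,\beta)\in\Omega$ be at least as good as $\omega^*$ in every objective. Then $\ell_k^\omega\ge\ell_k^{\omega^*}$ at both ends of $I_k$, and so on all of $I_k$. Given $t\in\mathbb R$, pick $q\in\partial F_\tau(t)\subseteq[0,1]$ and $k$ with $q\in I_k$. Applying (5) first and (A.1) last,

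$$qt-F_\tau(t)\ \ge\ \ell_k^\omega(q)\ \ge\ \ell_k^{\omega^*}(q)\ =\ qx_k-F_\lambda(x_k)\ \ge\ qt-F_\lambda(t).$$

Thus $F_\tau\le F_\lambda$, and efficiency gives $F_\tau=F_\lambda$. By (A.1), we may now apply (5) with $t=x_k$ and any $q\in I_k$. This yields $\ell_k^\omega\le\ell_k^{\omega^*}$ on $I_k$ for every $k$, so all $2n$ objective values agree. ∎

**Proof of Theorem 1(i).** Fix any permutation that sorts $\lambda$, and put $\Delta_k^\omega=\ell_k^\omega-\ell_k^{\omega^*}$. Consider the set of $\omega\in\Omega$ at which the $2n$ quantities $\Delta_k^\omega(P_{k-1})$ and $\Delta_k^\omega(P_k)$ are all non-negative. It contains $\omega^*$, and by Lemma 1 the sum of these quantities is zero on it. Farkas' lemma, with this sum as $f$, gives $\mu_k,\nu_k\ge0$ such that

$$\sum_{k\in N}\Big[(1+\mu_k)\,\Delta_k^\omega(P_{k-1})+(1+\nu_k)\,\Delta_k^\omega(P_k)\Big]\le0\qquad\forall\,\omega\in\Omega. \tag{A.2}$$

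Set

$$\alpha_k=2+\mu_k+\nu_k>0,\qquad Q_k=\frac{(1+\mu_k)P_{k-1}+(1+\nu_k)P_k}{\alpha_k}\in(P_{k-1},P_k).$$

Since $\Delta_k^\omega(q)$ is affine in $q$, inequality (A.2) reads $\sum_k\alpha_k\Delta_k^\omega(Q_k)\le0$ for all $\omega\in\Omega$. Hence $\omega^*$, whose portfolio is $\lambda$, is optimal for (3). ∎

**Proof of Theorem 1(ii).** Let $(\lambda,z,\beta)$ be optimal. The set $C=\{\tau\in\Lambda\mid F_\tau\le F_\lambda\}$ is compact and contains $\lambda$. Choose $\lambda'\in C$ that minimizes the continuous function

$$\tau\ \mapsto\ \sum_{i\in N}p_i\exp(-r_i^\tau)=\int_{\mathbb R}F_\tau(t)\exp(-t)\,dt .$$

A portfolio $\tau\in\Lambda$ with $F_\tau\le F_{\lambda'}$ and $F_\tau\ne F_{\lambda'}$ would belong to $C$ and, by continuity in $t$, have a smaller integral. So $\lambda'$ is SSD-efficient.

By (4), the point $\omega(\lambda',\beta)=(\lambda',z',\beta)$ satisfies

$$p^Tz'_k=F_{\lambda'}(\beta_k)\le F_\lambda(\beta_k)\le p^Tz_k\qquad\forall\,k\in N.$$

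As $\alpha\ge0$, this point is optimal as well. ∎
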